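# The Price of Small Hypotheses in Learning Unions of Integer Hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to learn a union of $n$ axis-aligned hypercubes in $\mathbb Z^d$, for fixed $d$, when every hypothesis must be a short union of hypercubes. Markgraf, Stan and Lin bound the number of iterations of their learners by $(2n)^d$ with membership queries and by $n^{2d}$ with subset queries. We determine, up to small gaps, what it costs to lower these exponents. With hypotheses of $n$ cubes and polynomially bounded coordinates, the optimal number of membership and equivalence queries is $\Theta(n^d)$ for every $d\ge3$. With $\alpha n$ cubes, the optimal exponent is $\Theta(d/\log\alpha)$, for $\alpha$ ranging from polynomial to exponential in $d$. A near-linear number of queries requires hypotheses with $\Omega(n(\log n/\log\log n)^{\lfloor d/2\rfloor-1})$ cubes, and one more factor of $\log n/\log\log n$ suffices. All lower bounds are unconditional, and the last two also hold with subset queries of any size.

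## 1 Introduction

Consider a verification tool that finds a formula by proposing candidates to a solver and correcting them from counterexamples. Angluin's exact learning model [1] describes this loop. Its cost depends on the number of solver calls and on the size of the candidates. The size matters twice, since the last candidate is also the output.

In this paper the unknown formula defines a union of $n$ axis-aligned hypercubes (*cubes*) in $[1,m]^d$, with $d$ fixed. Markgraf, Stan and Lin [16] learn such sets in order to compute monadic decompositions [17] of integer linear arithmetic formulas. Their overshooting algorithm takes at most $(2n)^d$ iterations with membership and equivalence queries. Their maximal cube algorithm takes at most $n^{2d}$ iterations with subset and equivalence queries. They show that overshooting can take about $2^d$ steps on two cubes. This example does not say whether a different learner could avoid the exponent $d$ on $n$.

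Earlier algorithms suggest that the answer depends on the size of the hypotheses. Bshouty, Goldberg, Goldman and Mathias [7] use hypotheses of $O(dn\log n)$ cubes and $n^{O(d)}\log m$ queries. Maass and Warmuth [15] need only $O(dn\log m)$ queries, but their hypotheses are weighted thresholds of cubes. Bshouty and Burroughs [5] relate learning with $\alpha n$ cubes to approximating the smallest representation. Their equivalence holds up to polynomial factors, so it does not determine the exponent.

The closest unconditional results concern DNF formulas. Hellerstein and Raghavan [13] prove lower bounds for learning with slightly enlarged DNF hypotheses. Hellerstein, Kletenik, Sellie and Servedio [11] give a trade-off between the size and the number of equivalence queries, without membership queries. In both works the number of variables grows. The recent bounds of Black, Mazumdar, Saha and So [4] concern labelling a given point set by boxes and are nearly linear in the number of boxes. We know of no earlier query lower bound for our problem, in fixed dimension, whose exponent on $n$ grows with $d$.

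**Contributions.** We prove such bounds and nearly match them. For fixed $d$ and $3n\le m\le n^{O(1)}$, the results are as follows.

- *Hypotheses of $n$ cubes.* The optimal number of membership and equivalence queries is $\Theta(n^d)$ for $d\ge3$. With subset queries, $\Omega(n^{d-1})$ are still needed for $d\ge4$ (Theorems 1 and 2).
- *Hypotheses of $\alpha n$ cubes.* For $1\le\alpha\le2^{d/4-4}$, the exponent of $n$ is at least $d/(4\log\alpha+16)$, even with subset queries. This is tight up to an absolute constant factor when $\alpha\ge(10d)^4$ (Theorems 3 and 4).
- *Near-linearly many queries.* A learner with $n\operatorname{polylog}n$ queries needs hypotheses of $\Omega(n\rho^{\lfloor d/2\rfloor-1})$ cubes, where $\rho=\log n/\log\log n$. Hypotheses of $O(n\rho^{\lfloor d/2\rfloor})$ cubes suffice (Theorems 3 and 4).

The bounds of [16] can therefore be improved to near-linear, but any exponent independent of $d$ forces hypotheses $2^{\Omega(d)}$ times larger than the target. The lower bounds apply to any monadic decomposition procedure that accesses its formula only through the three oracles of [16]. The matching learners are not limited in running time. Corollary 1 gives a polynomial-time learner for the near-linear case.

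**Organization.** Section 2 fixes the model. Section 3 treats hypotheses of $n$ cubes, and Section 4 proves the lower bounds for larger hypotheses. Section 5 gives the matching learners, and Section 6 concludes. Two covering lemmas are proved in the appendix.

## 2 Preliminaries

We write $[a,b]$ for an interval of integers and $v[i]$ for the $i$-th coordinate of $v$. Logarithms have base 2 unless indicated. Asymptotic notation refers to $n\to\infty$, and its constants may depend on $d$ and on other fixed parameters.

**Hypercubes.** A *cube* is a product of $d$ intervals. The *cover number* $\operatorname{cov}(F)$ is the least number of cubes whose union is $F$. We often use the following product property: if each coordinate of a point lies between the corresponding coordinates of two points of a cube, then the point is in the cube.

**Learning model.** The target $X$ is a union of at most $n$ cubes in $[1,m]^d$. The learner is deterministic and knows $n$, $m\ge2$ and $d$. There are three kinds of queries.

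- A *membership query* (M) asks whether $v\in X$.
- A *subset query* (SUB) asks whether $H\subseteq X$. We allow any set $H$, and a negative answer comes with a point of $H\setminus X$.
- An *equivalence query* (EQ) submits a list of cubes with union $H$. It is accepted if $H=X$. Otherwise the teacher returns a point of $H\,\Delta\,X$ of its choice.

As in the algorithms of [16], a run ends with an accepted equivalence query.

**Definition 1.** A learner is *$N$-bounded* if each of its equivalence queries lists at most $N$ cubes.

Our adversaries answer according to a set that has a large cover number but is hard to distinguish from a legal target. This is the method of approximate fingerprints [2] and certificates [12].

## 3 Minimally adequate teacher

We build a set that needs more than $n$ cubes, but needs only $n$ once any one of $\Omega(n^d)$ points is deleted.

### 3.1 A set with many removable points

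Let $d\ge3$, $t\ge1$ and $s=2t$. Coordinate indices are taken modulo $d$. Define the planar sets

$$Y=\bigcup_{a\in[1,s]\text{ odd}}\big(\{a\}\times[0,a]\big)\cup\big([a,s]\times[1,a]\big),$$

$$Y'=Y\setminus\big(\{(s,1)\}\cup\{(a,a):a\text{ odd}\}\big).$$

Every column of $Y'$ is an interval, so $c=\operatorname{cov}(Y')\le s$. Put $\pi_i(v)=(v[i],-v[i+1])$.

For each direction $i$ we take the following cubes. Here $a\in[1,s]$, and coordinates not mentioned range over $[1,s]$.

- For even $a$, the *wall* $v[i]=a$, $v[i+1]\in[1,s+1]$.
- For odd $a$, the *slab* $v[i]=a$, $v[i+1]\in[-a,s]$.
- For odd $a$, the *bridge* $\pi_i(v)\in[a,s]\times[1,a]$.
- A family of $c$ *fillers*, whose union is given by $\pi_i(v)\in Y'$, $v[i+2]\in[1,s+1]$.

Let $F$ be the union of all these cubes, and let $n_0=d(2t+c)\le4dt$. We call $[1,s]^d$ the *centre*. Its $t^d$ points with only odd coordinates are the *holes*. They all belong to $F$.

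**Lemma 1.** We have $\operatorname{cov}(F)>n_0$, and $\operatorname{cov}(F\setminus\{u\})\le n_0$ for every hole $u$.

*Proof.* Given a hole $u$, take all walls, fillers and slabs, but in each direction $i$ replace the slab with $a=u[i]$ by the bridge with $a=u[i]$. These $n_0$ cubes cover the centre except for $u$. They also cover the rest of $F$: the fillers handle $Y'$, the bridge handles $(s,1)$ and $(u[i],u[i])$, and the slabs handle the other points $(a,a)$.

For the lower bound we use two properties of a point $v\in F$, both read off the construction.

- (P1) At most one coordinate is nonpositive. If $v[i+1]\le0$, then $\pi_i(v)\in Y$ and only coordinate $i+2$ can equal $s+1$. If it does, then $\pi_i(v)\in Y'$.
- (P2) If all coordinates are positive and $v[i+1]=s+1$, then $v[i]$ is even and no other coordinate exceeds $s$.

We define three kinds of witness points, with all coordinates not mentioned equal to 1. In each case, let $B\subseteq F$ be a cube containing the witness.

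1. *Wall witnesses:* $v[i]=a$ is even and $v[i+1]=s+1$. By (P2), the $i$-th side of $B$ is $\{a\}$, and $B$ contains no other wall witness and no hole.

   Moreover, $B$ has only positive coordinates. Otherwise it contains the witness with some coordinate $j\ne i$ replaced by 0. The case $j=i+1$ is impossible because $(a,0)\notin Y$. Every other $j$ is impossible because (P1) allows the value $s+1$ only in coordinate $j+1$.

2. *Filler witnesses:* $\pi_i(v)\in Y'$ and $v[i+2]=s+1$. Replacing $v[i+1]$ by 1 violates (P2). So coordinate $i+1$ is nonpositive throughout $B$, and $B$ avoids the centre. By (P1) and the product property, $\pi_i(B)\subseteq Y'$. Hence the filler witnesses of direction $i$ need at least $c$ cubes.

3. *Tips:* $\pi_i(v)=(a,a)$ with $a$ odd. The cube $B$ contains no other tip of direction $i$, since $(a',a'')\notin Y$ for $a'<a''$. By case 2, it contains no filler witness of direction $i$. If $B$ meets the centre, its $i$-th side is $\{a\}$, since $(a\pm1,0)\notin Y$.

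By (P1), the cubes in cases 2 and 3 are distinct for distinct directions. So every cover of $F$ has at least $dt+dc+dt=n_0$ cubes.

Suppose a cover has exactly $n_0$ cubes. Then each cube contains a witness, and each tip lies in exactly one cube. Consider the point with $\pi_i(v)=(s,1)$ and all other coordinates 1. It can lie only in the cube of a tip of direction $i$, say the tip with $a=u[i]$. By case 3, that cube avoids the centre. The values $u[1],\dots,u[d]$ define a hole $u$, and no cube of the cover contains it. This is a contradiction. ∎

### 3.2 Complexity

**Theorem 1 (M+EQ).** Let $d\ge3$ and $m\ge3n$. Every $n$-bounded learner using membership and equivalence queries makes at least $\lfloor n/(4d)\rfloor^d$ queries on some target. Some such learner always makes at most $(2n+1)^d+O(n\log m)$ queries.

*Proof.* Take $t=\lfloor n/(4d)\rfloor$, which we may assume is positive. Add $n-n_0$ isolated points to $F$ and translate the result into $[1,3n]^d$. Now $\operatorname{cov}(F)>n$, while $F\setminus\{u\}$ is a legal target for every hole $u$.

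The teacher answers according to $F$, so it accepts no hypothesis. Each answer concerns one point and rules out at most one hole. After $t^d-1$ queries, some target is therefore still consistent with every answer.

The upper bound is the known grid method (see [5, 7]), which we include for completeness. Maintain sets $A_i$, initially $\{1\}$, and let $g(v)$ round each $v[i]$ down to $A_i$. Membership queries on $\prod_iA_i$ determine

$$H=\{v\in[1,m]^d:g(v)\in X\}.$$

Preimages of cubes under $g$ are cubes, so $H$ can be submitted with at most $n$ cubes.

A counterexample $v$ has a different label from $g(v)$. Binary search on a monotone lattice path from $g(v)$ to $v$ finds neighbours $y$ and $y+e_i$ with different labels. The value $y[i]+1$ is not yet in $A_i$, and we add it. It is either the lower end of a target cube or one more than an upper end. So each $A_i$ grows at most $2n$ times, which gives the bound. ∎

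Subset queries could find the missing point by binary search. One more coordinate prevents this.

**Theorem 2 (M+SUB+EQ).** Let $d\ge4$ and $m\ge3n$. Every $n$-bounded learner using all three kinds of queries makes at least $\lfloor(n-1)/(8(d-1))\rfloor^{d-1}$ queries on some target.

*Proof.* Build $F$ in dimension $d-1$ with $t=\lfloor(n-1)/(8(d-1))\rfloor$, and put $F'=F\times\{0,2\}$. No cube inside $F'$ meets both layers, so $\operatorname{cov}(F')\ge2n_0+2$.

For a hole $u$, the set $F'\cup\{(u,1)\}$ is the union of two copies of $F\setminus\{u\}$ and the segment $\{u\}\times[0,2]$. It thus needs at most $2n_0+1\le n$ cubes.

Pad and translate as before, and answer according to $F'$. Every target contains $F'$, so a positive answer to a subset query rules out none. Every other answer rules out at most one. ∎

## 4 Extension to larger hypotheses

One extra cube defeats the construction of Section 3. We now give a construction that withstands much larger hypotheses. Each hidden cube will cover many points that the learner cannot safely cover together.

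### 4.1 Points as ranges

Let $D=\lfloor d/2\rfloor$ and let $p\ge D$ be prime. Choose positive integers $\ell,r,K$ such that

$$r\le\ell D,\qquad\text{and}\qquad \ell=1\ \text{ or }\ K=1.$$

Put $P=p^\ell$. We work in the grid $[1,P]^{2D}$, with a last coordinate fixed to 1 if $d$ is odd.

The elements of $\Omega=[1,P]^D$ are called *sites*, and $\operatorname{vol}$ denotes the uniform probability measure on $\Omega$. We group the coordinates of a grid point $v$ into $D$ pairs, called *blocks*. A block $(x,y)$ encodes the possibly empty interval $[x,P+1-y]$. The *range* $R(v)\subseteq\Omega$ is the product of these intervals. For points outside the grid we put $R(v)=\emptyset$. Such pairings of coordinates are standard for boxes; see, for example, [9].

The encoding has two useful properties. First, the componentwise maximum of several points encodes the blockwise intersection of their intervals. Second, each site $u$ defines a cube

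$$C_u=\{v:u\in R(v)\}=\prod_{j=1}^D[1,u[j]]\times[1,P+1-u[j]].$$

An interval is *canonical of depth* $e\in[0,\ell]$ if it has the form $[ap^{\ell-e}+1,(a+1)p^{\ell-e}]$. A *cell* is a product of canonical intervals in $\Omega$, and its depth is the sum of their depths. A cell of depth $e$ has volume $p^{-e}$.

Cells of depth $r$ are *key cells*, and the points encoding them are *key points*. Let $S$ be the number of vectors in $[0,\ell]^D$ with sum $r$. The key cells form $S$ partitions of $\Omega$, each with $p^r$ parts.

A block is *malformed* if its interval is nonempty and not canonical. It is *active* if it differs from $(1,1)$. The *background* $A$ consists of the grid points that have a malformed block, or whose number of active blocks lies strictly between $r$ and $r+K$.

For a fixed block and a fixed $x$, the malformed values of $y$ form at most as many intervals as there are canonical intervals starting at $x$. There are at most $2P$ canonical intervals. The square $[1,P]^2$ also splits into $\{(1,1)\}$ and two rectangles. Hence

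$$\operatorname{cov}(A)\le2DP+3^D.$$

For a set $U$ of sites, define

$$F=A\cup\{v:R(v)\text{ is a cell of depth at most }r\},\qquad F_U=F\cup\bigcup_{u\in U}C_u.$$

We record two consequences.

- (R1) If $v\notin F$, then $\operatorname{vol}R(v)\le p^{-r-K}$. Indeed, $R(v)$ is empty or is a cell of depth greater than $r$. This settles $K=1$. When $\ell=1$, the depth equals the number of active blocks, so it is at least $r+K$.
- (R2) If $U$ meets every key cell, then $F_U=A\cup\bigcup_{u\in U}C_u$. Indeed, every cell of depth at most $r$ contains a key cell.

Call a key point *free* if its cell avoids $U$, and let $G=\binom{r+K-1}{r}$.

**Lemma 2.** A cube contained in $F_U$ contains at most $G$ free key points.

*Proof.* Let $v$ be the componentwise maximum of a nonempty set of free key points in the cube. Then $v$ lies in the cube and $R(v)$ avoids $U$, so $v\in F$. Canonical intervals are nested or disjoint, so $v$ has no malformed block.

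If $K=1$, it follows that $R(v)$ is a cell of depth at most $r$. It is contained in each of the chosen key cells, so these cells coincide.

Now let $\ell=1$. Two distinct key points with the same active blocks have a maximum with $r$ active blocks and empty range, which is not in $F$. So the free key points in the cube have distinct sets of $r$ active blocks. The maximum of all of them lies in $F$, so the union of these sets has at most $r+K-1$ elements. ∎

The next lemma uses Faure's nets [10]. Families of cells of equal volume play a similar role in Chazelle's range searching lower bounds [8].

**Lemma 3.** For every $Z\subseteq\Omega$, some set of at most $p^r$ sites outside $Z$ meets all but at most $Sp^r\operatorname{vol}Z$ key cells.

*Proof.* Describe a site $u$ by the $\ell$ base-$p$ digits of each $u[j]-1$, most significant first. Choose $\sigma_1,\dots,\sigma_D\in\mathbb F_p^\ell$ independently and uniformly. For $f\in\mathbb F_p[T]$ of degree less than $r$, let the $j$-th digit string of the site $u_f$ be $\sigma_j$ plus the coefficients of $1,T,\dots,T^{\ell-1}$ in $f(T+j)$.

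Membership of $u_f$ in a key cell with depths $e_1,\dots,e_D$ prescribes $f$ modulo each $(T-j)^{e_j}$. By the Chinese remainder theorem, exactly one $f$ qualifies.

Each $u_f$ is uniform in $\Omega$. So for some choice of the $\sigma_j$, at most $p^r\operatorname{vol}Z$ of these sites lie in $Z$. Discard them. Each belongs to exactly $S$ key cells. ∎

### 4.2 The adversary

**Proposition 1.** Suppose $n\ge2p^r+2DP+3^D$, $m\ge P$ and $N<Sp^r/(2G)$. Every $N$-bounded learner using M, SUB and EQ makes more than $p^{r+K}/(4S)$ queries on some target.

*Proof.* The teacher maintains disjoint sets $U,Z\subseteq\Omega$, initially empty, such that $Z$ contains no key cell. To *settle* a point $v\notin F_U$, it acts as follows.

- If $Z\cup R(v)$ contains no key cell, it *rejects* $v$ and adds $R(v)$ to $Z$.
- Otherwise it picks a key cell $E\subseteq Z\cup R(v)$ and adds a site of $E\setminus Z$ to $U$. This site lies in $R(v)$, so now $v\in F_U$.

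Both steps preserve the invariants, because $R(v)$ avoided $U$.

Treat a membership query as a subset query on a singleton. Given a queried set $H$, the teacher settles points of $H\setminus F_U$ until it rejects one or until $H\subseteq F_U$. It returns a rejected point as a negative counterexample. If $H\subseteq F_U$, it answers a subset query positively, and answers an equivalence query with a key point outside $H$.

We check that this key point exists during the first $\lfloor p^{r+K}/(4S)\rfloor$ queries. Each query rejects at most one point, so (R1) gives $\operatorname{vol}Z\le1/(4S)$.

When a site is added, its cell $E$ has at least half its volume in $Z$, again by (R1). The cell avoided $U$ until then, so no cell is used twice. Counting within each of the $S$ partitions gives

$$|U|\le2Sp^r\operatorname{vol}Z\le p^r/2.$$

At least $Sp^r/2$ key points are therefore free. By Lemma 2, $N$ cubes inside $F_U$ cannot cover them all.

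It remains to find a target consistent with these answers. Add to $U$ the sites given by Lemma 3. At most $p^r/4$ key cells are still missed, and in each we add a site outside $Z$. The resulting set $U^*$ avoids $Z$, meets every key cell, and has at most $2p^r$ elements.

By (R2), $F_{U^*}$ is a union of at most $n$ cubes. It contains $F_U$. It contains no rejected point $v$, since $v\notin F$ and $R(v)\subseteq Z$. All answers are thus correct for this target, and no hypothesis has been accepted. ∎

### 4.3 Complexity

**Theorem 3 (M+SUB+EQ).** Fix $d\ge2$ and let $m\ge n$. The following hold for learners using all three kinds of queries.

1. Fix $\alpha$ with $1\le\alpha\le2^{d/4-4}$. Every $\alpha n$-bounded learner makes $\Omega\big(n^{d/(4\log\alpha+16)}\big)$ queries on some target.
2. Let $(\log n)^{10d}\le q\le n^{1/3}$. If an $N$-bounded learner always makes at most $qn$ queries, then
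$$N=\Omega\big(n(\log n/\log q)^{\lfloor d/2\rfloor-1}\big).$$

*Proof.* For every large $x$ there is a prime $p\in[x-x^{0.525},x]$ [3]. For such a prime, $p^r=(1-o(1))x^r$ whenever $r=o(x^{0.475})$.

(1) Take $\ell=1$, $r=\lfloor\log\alpha\rfloor+4$, $K=\lfloor d/4\rfloor+1-r\ge1$ and $x=(n/3)^{1/r}$. For large $n$ we have $n/4\le p^r\le n/3$, and the conditions of Proposition 1 on $n$ and $m$ hold. Moreover,

$$\frac SG=\binom Dr\Big/\binom{\lfloor D/2\rfloor}{r}\ge2^r>8\alpha,$$

so $\alpha n<Sp^r/(2G)$. The number of queries is therefore $\Omega(p^{r+K})=\Omega(n^{d/(4r)})$.

(2) Put $n'=n/(2D+3)$. Take $K=1$, $\ell=r=\lfloor\log n'/(2\log q)\rfloor$ and $x=(n')^{1/r}\ge q^2$. Then $r=\Theta(\log n/\log q)$ and $n'/2\le p^r\le n'$, so the conditions on $n$ and $m$ hold for large $n$.

Here $G=1$ and $S=\binom{r+D-1}{D-1}=\Theta(r^{D-1})=o(q)$. Hence $p^{r+1}/(4S)>qn$. Proposition 1 then forces $N\ge Sp^r/2$. ∎

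## 5 Matching upper bounds

### 5.1 Majority hypotheses

**Definition 2.** A set $F\subseteq[1,m]^d$ is *$(n,\varepsilon)$-approximable* if some random union $X$ of at most $n$ cubes in $[1,m]^d$ satisfies $\Pr[v\in X\,\Delta\,F]\le\varepsilon$ for every point $v$.

We use the standard version-space learner, as in [6, 11].

**Lemma 4.** Let $\varepsilon\le1/4$. Suppose every $(n,\varepsilon)$-approximable set has cover number at most $N$. Then an $N$-bounded learner succeeds with at most $1+2dn\ln(m+1)/\varepsilon$ membership and equivalence queries.

*Proof.* Keep the set of targets consistent with all answers. Initially it has at most $(m+1)^{2dn}$ members. If some point belongs to a fraction of them strictly between $\varepsilon$ and $1-\varepsilon$, query that point. Otherwise their majority set is $(n,\varepsilon)$-approximable, and we submit a smallest cover of it. Every query but the last removes at least an $\varepsilon$ fraction of the candidates. ∎

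### 5.2 Covering approximable sets

We first remove the dependence on $m$. Put $M=8dn$.

**Lemma 5.** Let $\varepsilon\le1/4$. For every $(n,\varepsilon)$-approximable set $F$, there is an $(n,\varepsilon)$-approximable set $F'\subseteq[1,M]^d$ with $\operatorname{cov}(F)\le\operatorname{cov}(F')$.

*Proof.* In each coordinate, give the gap between $a$ and $a+1$ a weight: the expected number of cubes of $X$ with upper end $a$ or lower end $a+1$. These weights sum to at most $2n$. Scan the gaps in order, and cut at a gap when the weight accumulated since the previous cut exceeds $1/(4d)$. This gives at most $M$ intervals, each with interior weight at most $1/(4d)$.

Two points in the same product of such intervals are separated by $X$ with probability at most $1/4$. If $F$ separated them, this probability would be at least $1-2\varepsilon\ge1/2$. So $F$ is constant on each product.

Restrict $F$ and $X$ to one representative of each interval, and renumber the representatives. The restricted set $F'$ is approximable, and each of its covers lifts to a cover of $F$. ∎

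It then suffices to cover each point with high probability.

**Lemma 6.** Let $F\subseteq[1,M]^d$. Suppose a random family of cubes inside $F$ has expected size at most $T$ and misses each point of $F$ with probability at most $\delta$. If $M^d\delta^j<1/2$, then $\operatorname{cov}(F)\le2jT$.

*Proof.* The union of $j$ independent copies covers $F$ with probability greater than $1/2$. It has at most $2jT$ cubes with probability at least $1/2$. ∎

We obtain such families by replacing each cube of $X$ with a few of its subcubes. The basic observation is that *a fixed cube contained in $X$ with probability greater than $\varepsilon$ is contained in $F$*. Appendices A and B use it to prove the next two lemmas.

**Lemma 7.** Fix $d$ and a real $k\ge8$. For all large $n$, every $(n,n^{-k})$-approximable set has cover number at most $100d^2\,2^{64d/k}\,n$.

**Lemma 8.** Fix $d\ge2$ and let $(\log n)^{10d}\le q\le n^{1/3}$. Every $(n,1/q)$-approximable set has cover number $O\big(n(\log n/\log q)^{\lfloor d/2\rfloor}\big)$.

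### 5.3 Complexity

Lemmas 4, 7 and 8 together give the following.

**Theorem 4 (M+EQ).** Fix $d\ge2$. For all large $n$ and all $m\ge2$:

1. For fixed $k\ge8$, some $(100d^2\,2^{64d/k}n)$-bounded learner makes $O(n^{k+1}\log m)$ queries.
2. For $(\log n)^{10d}\le q\le n^{1/3}$, some $O\big(n(\log n/\log q)^{\lfloor d/2\rfloor}\big)$-bounded learner makes $O(qn\log m)$ queries.

To compare this with Theorem 3, let $n\le m\le n^{O(1)}$. For $(10d)^4\le\alpha\le2^{d/4-4}$, take $k=128d/\log\alpha$. Then $100d^2\,2^{64d/k}\le\alpha$. The optimal exponent of $n$ for $\alpha n$-bounded learners, with or without subset queries, therefore lies between

$$\frac{d}{4\log\alpha+16}\qquad\text{and}\qquad1+\frac{128d}{\log\alpha}.$$

In part 2, absorbing the factor $\log m$ into $q$ changes $\log q$ only by a constant factor. The upper and lower bounds on hypothesis size thus differ by one factor of $\log n/\log q$.

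Near-linear learning is also possible in polynomial time, at the cost of two more logarithms. We use Littlestone's Winnow algorithm [14] with one weight per cube, as in [15].

**Corollary 1.** Fix $d\ge2$ and let $m\le n^{O(1)}$. Some $O(n(\log n)^{\lfloor d/2\rfloor+2})$-bounded learner runs in polynomial time and makes $n(\log n)^{O(d)}$ membership and equivalence queries.

*Proof.* Let $q=\lceil\log n\rceil^{11d}$. Give every cube in $[1,m]^d$ weight $m^{-2d}$, and let $w(v)$ be the total weight of the cubes containing $v$. If some point has $q^{-2}<w(v)<1$, query it. Otherwise submit a greedy cover of $F=\{v:w(v)\ge1\}$ by cubes inside $F$. If the queried point or counterexample is positive, double the weights of the cubes containing it. If it is negative, set them to zero.

Each doubling adds less than 1 to the total weight and doubles some target cube of weight below 1. So the number of doublings and the total weight ever created are at most $W=1+n(2d\log m+1)$. Each negative point removes weight at least $q^{-2}$. There are therefore $O(q^2W)$ queries.

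At an equivalence query, draw $n'=\lceil W\ln q\rceil$ cubes independently. In each draw a cube is chosen with probability equal to its weight divided by $W$, and nothing is chosen with the remaining probability. A point of $F$ is missed with probability at most $1/q$. Any other point is covered with probability at most $n'/(Wq^2)\le1/q$.

So $F$ is $(n',1/q)$-approximable, and Lemma 8 gives $\operatorname{cov}(F)=O(n(\log n)^{\lfloor d/2\rfloor+1})$. Greedy set cover loses a further factor of $O(\log n)$. ∎

## 6 Conclusion and future work

For learners restricted to $n$ cubes, the order $n^d$ in the membership query bound of Markgraf, Stan and Lin is unavoidable. Allowing $\alpha$ times more cubes divides the exponent by about $\log\alpha$. Reaching near-linearly many queries costs a power of $\log n$ in hypothesis size, with exponent about $d/2$.

Three gaps remain:

- With subset queries and $n$ cubes, the exponent lies between $d-1$ and $d$.
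- For $\alpha<(10d)^4$, our bounds determine the exponent only up to a factor of $O(\log\alpha+1)$.
- In the near-linear case, the power of $\log n/\log q$ lies between $\lfloor d/2\rfloor-1$ and $\lfloor d/2\rfloor$.

An SMT solver can also answer superset queries, which our adversaries do not handle. It would be useful to know whether they change the trade-off.

# Appendix

In both proofs, $F$ is the approximable set and $X$ is the random list of cubes from Definition 2. By Lemma 5 we assume that both lie in $[1,M]^d$, where $M=8dn$.

## A Proof of Lemma 7

Put $E=2d$, $b=\lceil n^{1/(4d)}\rceil$ and $L=4d+1$. For large $n$ we have $b^L>M$. Represent a cube by its vector $u$ of $E$ endpoints, each written with $L$ digits in base $b$. Pad $X$ to exactly $n$ vectors, using vectors that represent the empty cube. Let $\nu$ be the law of a uniformly chosen member of $X$.

**Cores.** A *shape* is a vector $s\in[0,L]^E$. The *$s$-class* of $u$ consists of the vectors that share the first $s_i$ digits of $u_i$ for every $i$. The *$s$-core* of $u$ is the intersection of all cubes in this class. It is a possibly empty cube, and it grows with $s$. Define

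$$h_u(s)=-\log_n\nu(s\text{-class of }u).$$

If $h_u(s)<k$, then $X$ has a member in the class with probability greater than $n^{-k}$. So the core lies in $F$.

For a point $v$ in the cube $u$, let $s_i$ be the first position at which $u_i$ differs from the corresponding coordinate of $v$, or $L$ if they are equal. Then $v$ lies in the $s$-core of $u$.

For fixed $v$, at most $(bL)^E=O(\sqrt n)$ classes arise in this way. The probability that $X$ has a member in one of these classes of measure below $n^{-3}$ is $O(n^{-3/2})$. So for each $v\in F$, with probability at least $1-1/n$,

$$v\text{ lies in the }s\text{-core of a member }u\text{ of }X\text{ with }h_u(s)\le3.\tag{1}$$

We will cover all these cores by a few larger ones.

**Regular cubes.** Write $s^i=(s_1,\dots,s_i,0,\dots,0)$ and $\Delta_i(s)=h_u(s^i)-h_u(s^{i-1})$. These increments are nonnegative and sum to $h_u(s)$. Call $u$ *regular* if

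$$\Delta_i(t)\le\Delta_i(s)+1/E\qquad\text{whenever }t^{i-1}\ge s^{i-1}\text{ and }t_i=s_i.$$

Fix such $i,s,t$ and draw $u$ from $\nu$. Condition on its $t^{i-1}$-class $C$, which determines its $s^{i-1}$-class $C'$. If $z$ denotes the first $s_i$ digits of $u_i$, then

$$n^{\Delta_i(t)-\Delta_i(s)}=\frac{\nu(z\mid C')}{\nu(z\mid C)}.$$

The conditional expectation of this ratio is at most 1. By Markov's inequality, the required inequality fails with probability at most $n^{-1/E}$. The number of triples $(i,s,t)$ does not depend on $n$, so $u$ is regular with probability $1-o(1)$.

**Budgets.** We claim that there is a set $\mathcal W$ of at most $20d\,2^{64d/k}$ nonnegative vectors, each with sum less than $k$, such that every nonnegative $g\in\mathbb R^E$ with sum at most 4 satisfies $g\le w$ for some $w\in\mathcal W$.

Let $\eta=k/(8E)$ and $T=\lfloor32E/k\rfloor\le4E$. The integer vector $j=\lfloor g/\eta\rfloor$ has sum at most $T$, so there are at most $2^{E+T}$ possibilities for it.

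Draw independent integers $\xi_i\ge0$ with $\Pr[\xi_i\ge a]=2^{-a}$, and put $w_i=\eta(\xi_i+1)$. The event $\xi\ge j$ has probability at least $2^{-T}$ and implies $w\ge g$. Conditioned on it, $\xi-j$ has the law of $\xi$, whose sum has mean $E$. So with conditional probability at least $1/2$,

$$\sum_iw_i<\eta(T+3E)\le4+3k/8<k.$$

Take $2^{T+1}(E+T)$ independent draws and discard those with sum at least $k$. A given $j$ is left unserved with probability at most $e^{-(E+T)}$. A union bound proves the claim.

**The cover.** For a regular $u$ and $w\in\mathcal W$, define a shape $t$ one entry at a time: $t_i$ is the largest value with $\Delta_i(t)\le w_i$. Then $h_u(t)<k$, so the $t$-core lies in $F$. Keep these $|\mathcal W|$ cores.

If $h_u(s)\le3$, some $w\in\mathcal W$ satisfies $w_i\ge\Delta_i(s)+1/E$ for every $i$. By regularity and induction on $i$, the corresponding shape satisfies $t\ge s$. So the $s$-core is contained in a kept core.

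For an irregular $u$, keep all cores with $h_u(s)<k$. There are at most $(L+1)^E=O(1)$ of them.

Applying this to every member of $X$ gives a family of expected size at most $(|\mathcal W|+1)n$ for large $n$. By (1), it misses each point of $F$ with probability at most $1/n$. Lemma 6 with $j=d+1$ now gives

$$\operatorname{cov}(F)\le2(d+1)(|\mathcal W|+1)n\le100d^2\,2^{64d/k}n.\qquad∎$$

## B Proof of Lemma 8

Put $\varepsilon=1/q$ and $b=\lceil q^{1/(8d)}\rceil$. Let $L$ be least with $b^L>M$, so $L=O(\log n/\log q)$.

**Labels.** For a nonempty interval $I\subseteq[1,M]$, let $e(I)<L$ be the largest $e$ such that $I$ contains a multiple of $b^e$. Then $I$ has fewer than $b^{e(I)+1}$ elements. Its *pivot* $c(I)$ is its least multiple of $b^{e(I)}$. Its *marks* are its least and largest multiples of $b^e$, for $0\le e\le e(I)$. There are at most $2L$ marks.

For $x\in I=[l,h]$, we choose a mark $a(I,x)$ of $I$:

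- if $x\ge c(I)$, the largest multiple of $b^{e([x,h])}$ in $[x,h]$;
- if $x<c(I)$, the least multiple of $b^{e([l,x])}$ in $[l,x]$.

In both cases $x$ lies between $c(I)$ and $a(I,x)$. Each of these two numbers is, for some $e<L$, a multiple of $b^e$ at distance less than $b^{e+1}$ from $x$. So for fixed $x$, each has at most $2bL$ possible values.

For a point $v$ in a cube $B$, apply this to every side of $B$. We obtain points $c,a\in B$, and call $\lambda(B,v)=(c,a)$ the *label*. For fixed $v$, at most $(2bL)^{2d}$ labels are possible.

**Comparing two cubes.** Fix a label $\lambda=(c,a)$, and consider only cubes that contain both $c$ and $a$. For such a cube $B$, let $z_i(B)$ be the upper end of its $i$-th side if $a[i]\ge c[i]$, and the lower end otherwise. Say that $B'$ *beats* $B$ if

$$|z_i(B')-c[i]|\ge|z_i(B)-c[i]|\tag{2}$$

for at least $\lceil d/2\rceil$ coordinates $i$. Of any two such cubes, possibly equal, one beats the other. This is the source of the exponent $\lfloor d/2\rfloor$.

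Call $B$ *rare for $\lambda$* if the probability that some member of $X$ beats $B$ is at most $2^d\varepsilon$. Let $\pi$ be the probability that $X$ has a rare member.

Take two independent copies of $X$, and let $B$ and $B'$ be their first rare members, when these exist. Consider the event that both exist and $B'$ beats $B$. By symmetry, its probability is at least $\pi^2/2$. By rarity, it is at most $\pi2^d\varepsilon$. Hence $\pi\le2^{d+1}\varepsilon$.

It follows that a given $v\in F$ lies in a member $B$ of $X$ that is not rare for $\lambda(B,v)$, except with probability at most

$$\varepsilon+2^{d+1}\varepsilon(2bL)^{2d}=O\big(q^{-3/4}(\log n)^{2d}\big)=O(q^{-0.55}).\tag{3}$$

For large $n$ this is at most $q^{-1/2}$.

**The cover.** A *piece* of a cube $B$ is a cube with opposite corners $c$ and $y$, where $c$ is the vector of pivots of $B$ and, for some set $J$ of $\lceil d/2\rceil$ coordinates:

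- $y[i]$ is an end of the $i$-th side of $B$ for $i\in J$;
- $y[i]$ is a mark of that side for $i\notin J$.

Suppose $v\in B$ and $B$ is not rare for $\lambda(B,v)=(c,a)$. There are at most $2^d$ choices of $J$. So for one of them, with probability greater than $\varepsilon$, some member of $X$ contains $c$ and $a$ and satisfies (2) for all $i\in J$. Every such member contains the piece given by $y[i]=z_i(B)$ on $J$ and $y[i]=a[i]$ elsewhere. This piece therefore lies in $F$, and it contains $v$.

Fix $J$, and let $i_0$ be the least coordinate outside $J$. Fix also $y[i]$ for all $i\ne i_0$, and whether $y[i_0]\ge c[i_0]$. The pieces of $B$ with these data form a chain under inclusion. From each chain keep the largest piece inside $F$, if there is one. The number of kept pieces is at most

$$2^d\cdot2^{\lceil d/2\rceil}\cdot(2L)^{\lfloor d/2\rfloor-1}\cdot2=4^dL^{\lfloor d/2\rfloor-1}.$$

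Doing this for every member of $X$ gives $O(nL^{\lfloor d/2\rfloor-1})$ cubes inside $F$. By (3), they miss each point of $F$ with probability at most $q^{-1/2}$. Lemma 6 with $j=O(\log n/\log q)$ completes the proof. ∎
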